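\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Da}{\Delta_{\mathrm{adj}}}
\newcommand{\hDa}{\widehat\Delta_{\mathrm{adj}}}
\newcommand{\altra}{\textsc{AltRA-Test}}
\newcommand{\lt}{\textsc{Load-Test}}

\title{\lt{}: An Optimal Alternative Annotator Test\\ When Unidentified Annotators Label Many Items}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Before a large language model (LLM) takes over an annotation task, one would like statistical evidence that it can stand in for a human. The \altra{} of \citet{omar} supplies such evidence without annotator identities, and it is consistent with asymptotic level $\alpha$ when the annotated items are independent. Independence can fail, however, as soon as one annotator labels two items. We study the setting in which each annotator labels up to $t$ of the $N$ items and identities are not recorded. We propose the \lt{}, which uses the variance $V_t=\sigma^2+(t-1)W$. Here $\sigma^2$ is the variance under independence, and $W$ is the largest within-item variance compatible with the distribution of the labels. We prove that this test is consistent and uniformly of asymptotic level $\alpha$ for every $t=o(N)$, and that its worst-case level is exactly $\alpha$. We also prove matching lower bounds. No valid test has higher worst-case local power, and if $t$ is not $o(N)$, no test is both valid and consistent. Finally, we find the exact worst-case level of the \altra{} at each fixed $t$. It can exceed $\alpha$ at $t=2$, and it approaches $1/2$ as $t$ grows.
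\end{abstract}

\section{Introduction}

LLMs now produce many labels that used to be collected from people. When a task has no gold standard, the case for this substitution rests on agreement: a panel that includes the LLM should be about as reliable as a panel of humans. Agreement is measured on a sample of items and with a sample of annotators, so the decision calls for a statistical test.

Earlier tests for this decision \citep{calderon,he} follow identified annotators across items. Many datasets only list the labels of each item. For such data, \citet{omar} introduced the \altra{}, a bootstrap test of whether an adjusted agreement gap $\Da$ is positive. Their main theorem assumes independent and identically distributed annotated items. It shows that the test is consistent, and that its false-pass probability at $\Da=0$ tends to $\Phi(-z\tau/\sigma)\le\alpha$. Here $z=\Phi^{-1}(1-\alpha)$, $\sigma^2$ is the sampling variance, and $\tau^2\ge\sigma^2$ is the variance of the bootstrap.

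This theorem leaves two questions open. The first concerns validity. A recruited annotator usually labels many items and brings the same habits to all of them. Deleting the identities hides the resulting dependence but does not remove it. The second concerns power. The bootstrap is conservative when $\tau>\sigma$, and the theorem does not say what the best test can achieve.

In this work, we answer both questions. We assume only that the analyst knows an upper bound $t$ on the \emph{load}, the largest number of items labeled by one annotator. Nothing else about who labeled what is observed. A cap set on a crowdsourcing platform is such a bound. Our test builds on the fact that only the variation among annotators \emph{within} an item can be passed on to other items. This part of the variance has an unbiased estimate when an item has four or more labels. With three labels, it has a sharp upper bound given by a linear program.

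We establish three results. First, the \lt{} is consistent and uniformly valid for all $t=o(N)$ (Theorem~\ref{thm:main}). Second, the worst-case level of the \altra{} at load $t$ is $\Phi(-z\tau/\sqrt{V_t})$ (Corollary~\ref{cor:boot}), which is the formula of \citet{omar} when $t=1$. Third, neither the constant $V_t$ nor the range $t=o(N)$ can be improved by any test based on the labels (Theorem~\ref{thm:lower}).

\section{Related Work}

\paragraph{Testing whether an LLM can replace an annotator.}
The alternative annotator test \citep{calderon} and the statistical Turing test \citep{he} both need identities. The closest work is \citet{omar}, and we know of no later guarantee for its hypothesis. We keep that hypothesis and its margin. We also take from that paper the influence function and the item-averaged estimator, which appears there as a device in the proof.

\paragraph{Annotators as a source of sampling error.}
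\citet{gwet} gives variance estimates for agreement coefficients when both items and raters are sampled, and \citet{owen} and \citet{menzel} study bootstraps for crossed data. \citet{pandita} examine how the behavior of raters across items affects significance tests in model evaluation. These methods use the identities. The form of $V_t$ resembles the design effect of cluster sampling \citep{kish}, with $W$ in place of a covariance that is unavailable here.

\paragraph{Inference under unknown dependence.}
\citet{acz} give conservative intervals for a mean when the dependency graph is unknown and has bounded degrees. With $M$ labels per item, their closed-form bound would give the variance $(1+M(t-1))\sigma^2$. Ours is at most $t\sigma^2$, allows $t$ to grow, and comes with a lower bound over all tests. Optimizing a variance that is not identified is an idea from the analysis of experiments \citep{agl,harshaw}. \citet{ks} show that a mean cannot be tested consistently when the data form a single cluster. Theorem~\ref{thm:lower}(c) is in the same spirit, and it applies whenever the hidden load may be any fixed fraction of $N$.

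\section{Method}
\label{sec:method}

\paragraph{Setup and notations.}
Let $\mathcal L$ be a set of $L$ labels. The disagreement function $\delta:\mathcal L^2\to[0,1]$ is symmetric, vanishes on the diagonal, and is not identically zero. We fix a panel size $k\ge3$, a margin $\gamma\ge0$, and a level $0<\alpha<1/2$.

The items $X_1,\dots,X_N$ are i.i.d. Item $i$ has the LLM label $F_i=f(X_i)$ and is assigned to a set $J_i$ of $M_i=M(X_i)\ge k$ annotators. Annotator $j\in J_i$ gives it the label
\[
Y_{ij}=g(X_i,A_j,\xi_{ij}).
\]
The traits $A_j$ and the noise variables $\xi_{ij}$ are i.i.d.\ uniform on $[0,1]$, and are independent of the items and the assignment taken together. The measurable function $g$ is arbitrary, so an annotator may have any bias on any kind of item. A \emph{population} consists of the law of the items and the functions $f,M,g$. Each annotator belongs to at most $t=t_N$ of the sets $J_i$.

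A test sees only the \emph{clusters} $Z_i=(H_i,F_i)$, where $H_i$ is the multiset of human labels of item $i$. All clusters have the same law $P$, whatever the assignment. They are independent when $t=1$.

Let $D_{o,h}$ be the mean disagreement between two humans on an item, and $D_{FH}$ that between the LLM and a human. Let $P_h$ and $P_F$ be the label marginals of the humans and of the LLM. Following \citet{omar}, a panel of $k-1$ humans and the LLM has
\[
D_{o,m}=\Bigl(1-\frac2k\Bigr)D_{o,h}+\frac2kD_{FH},\qquad
P_m=\Bigl(1-\frac1k\Bigr)P_h+\frac1kP_F .
\]
The chance disagreement is $D_{e,h}=\sum_{a,b}P_h(a)P_h(b)\delta(a,b)$, which we assume positive, and Krippendorff's coefficient is $R_h=1-D_{o,h}/D_{e,h}$. The quantities $D_{e,m}$ and $R_m$ are defined in the same way. We test $H_0:\Da\le0$ against $H_1:\Da>0$, where
\begin{equation}\label{eq:gap}
\Da=R_m-R_h+\gamma(1-R_h)=(1+\gamma)\frac{D_{o,h}}{D_{e,h}}-\frac{D_{o,m}}{D_{e,m}} .
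\end{equation}
This gap compares the LLM with the population from which the annotators are recruited. If the recruited pool is itself the target, and each item receives an independent random subset of it, then the clusters are i.i.d.\ and no adjustment for load is needed.

\subsection{The \lt{}}

\paragraph{Item-averaged estimate.}
Write $\mathbf 1_a$ for the indicator vector of the label $a$, and put
\[
s_f(a,b)=\Bigl(\delta(a,b),\ \tfrac12\bigl(\delta(f,a)+\delta(f,b)\bigr),\ \tfrac12(\mathbf 1_a+\mathbf 1_b),\ \mathbf 1_f\Bigr).
\]
Let $s(Z)$ be the average of $s_F$ over the $\binom M2$ pairs of human labels in $Z$. Its mean is $\bar s=(D_{o,h},D_{FH},P_h,P_F)$, so \eqref{eq:gap} reads $\Da=G(\bar s)$ for a rational function $G$. Define
\[
\kappa_f(a,b)=\nabla G(\bar s)\cdot\bigl(s_f(a,b)-\bar s\bigr),\qquad
\bar\ell(Z)=\nabla G(\bar s)\cdot\bigl(s(Z)-\bar s\bigr),\qquad
\sigma^2=\E\,\bar\ell(Z)^2 .
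\]
The influence function $\bar\ell$ is the average of $\kappa_F$ over pairs. We use $\hat s=N^{-1}\sum_is(Z_i)$ and $\hDa=G(\hat s)$. A hat on any function built from $\kappa$ means that $\bar s$ is replaced by $\hat s$.

\paragraph{Within-item variance.}
The \emph{type} of an item is $x=(f,M,\theta)$, where $\theta$ is the law of the label that a random annotator gives it. Let $P_x$ be the law of the cluster formed by $f$ and $M$ independent draws from $\theta$. Let $m(x)$ and $v(x)$ be the mean and variance of $\bar\ell$ under $P_x$. Different laws $\mu$ of the type can yield the same $P$, so we define
\begin{equation}\label{eq:W}
W(P)=\sup\Bigl\{\int v\,d\mu:\ \int P_x\,d\mu(x)=P\Bigr\},\qquad
V_t(P)=\sigma^2+(t-1)W(P).
\end{equation}

For a cluster with at least four human labels $Y_1,\dots,Y_M$, set
\[
w(Z)=\bar\ell(Z)^2-\operatorname*{avg}_{j_1,j_2,j_3,j_4\text{ distinct}}\kappa_F(Y_{j_1},Y_{j_2})\,\kappa_F(Y_{j_3},Y_{j_4}).
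\]
There are finitely many possible clusters with exactly three labels. Let $p$ be the vector of their probabilities, and let $\hat p$ be the vector of their counts divided by $N$. For a measure $\nu$ of mass at most one on the types with $M=3$, put $p_\nu=\int P_x\,d\nu(x)$. With $K=(N/t)^{1/4}+\max\hat\kappa^2$, our estimate is
\begin{equation}\label{eq:What}
\widehat W=\frac1N\sum_{i:\,M_i\ge4}\hat w(Z_i)+\max_\nu\Bigl\{\int\hat v\,d\nu-K\|p_\nu-\hat p\|_1\Bigr\}.
\end{equation}
The second term is zero if every item has at least four labels. Otherwise, restricting $\theta$ to a grid of mesh $o(1/K)$ makes it a finite linear program and changes it by $o_p(1)$, because $\hat v$ and $P_x$ are Lipschitz in $\theta$.

\paragraph{Statistical test.}
Algorithm~\ref{alg} combines these estimates into a lower confidence bound $\hat q$. At $t=1$ it is the ordinary Wald bound.

\begin{algorithm}[h]
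\caption{\lt{}}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} clusters $Z_1,\dots,Z_N$, load bound $t$, panel size $k$, margin $\gamma$, level $\alpha$.
\State Compute $\hat s$. If it gives $D_{e,h}=0$, set $\hat q=-\infty$ and go to the last step.
\State Compute $\hDa$, $\hat\sigma^2=N^{-1}\sum_i\hat{\bar\ell}(Z_i)^2$, and $\widehat W$.
\State Set $\widehat V=\hat\sigma^2+(t-1)\max(\widehat W,0)$ and $\hat q=\hDa-z\sqrt{\widehat V/N}$.
\State \textbf{Return:} the LLM passes if $\hat q>0$.
\end{algorithmic}
\end{algorithm}

\paragraph{Consistency, validity, and optimality.}
For $t=o(N)$ and the regular assignments of Section~\ref{sec:assign}, we prove that
\[
\hat q-\Da=O_p\bigl(\sqrt{t/N}\bigr),\qquad \limsup_{N\to\infty}\Pr(\hat q>\Da)\le\alpha .
\]
Now consider alternatives that approach a law $P$ with $\Da(P)=0$ and have gap at least $u\sqrt{V_t(P)/N}$, where $u>z$. The limiting power of the \lt{} against them is at least
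\[
\Phi(u-z).
\]
If $M$ is bounded and $P$ is interior to the set of cluster laws, no valid test can guarantee more. To first order, $(z+\Phi^{-1}(1-\beta))^2V_t/\Da^2$ items are therefore necessary and sufficient for power $1-\beta>1/2$. Appendix~\ref{app} gives the formal statements and proofs.

\subsection{Assignments of Items to Annotators}
\label{sec:assign}

Items are often batched by topic, language, or difficulty, so we let the assignment depend on their content. In a \emph{queue design}, a function of the item sends it to one of $Q$ queues. Each queue has a list of slots, and each slot is a sequence of distinct annotators. The $n$th item to enter a queue is labeled by the first $M_i$ annotators of its $n$th slot. An annotator may serve several queues, but appears in at most $t$ slots. The slots and the order of entry may be random, independently of the items, traits, and noise. When $M$ is constant, one queue already covers every assignment chosen independently of the items.

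A sequence of assignments with load at most $t_N$ is \emph{regular} if it consists of queue designs with $Q=o(N)$, or if $t_N\to\infty$. In the second case, it may depend on the items in any way. For sequences that are not regular, running the test at level $\alpha/2$ still guarantees level $\alpha$.

\section{Example-Based Analysis}

We illustrate the results on a population for which the limits can be calculated by hand. The numbers below are such limits, and involve no simulation.

\subsection{Setup}

The labels are binary, $\delta(a,b)=\mathbf 1\{a\ne b\}$, $M=k=3$, and $\gamma=0.1$, the default of \citet{omar}. The LLM label is a fair coin. Independently, half of the items are easy, and everyone agrees with the LLM on them. A fraction $13/23$ of the annotators contradict the LLM on all other items, and the remaining annotators never contradict it.

Then $D_{e,h}=D_{e,m}=1/2$, $D_{o,h}=130/529$, and $D_{o,m}=143/529$. Hence $R_h\approx0.51$ and $\Da=0$. With $0,1,2,3$ dissenters on an item, $\bar\ell$ equals $0,\frac{26}{45},\frac2{15},-\frac43$. Drawing a bootstrap panel adds conditional variance $\frac{32}{81}$ when there is exactly one dissenter, and none otherwise. This gives $\sigma^2\approx0.2177$ and $\tau^2\approx0.2810$. Also $m\equiv0$, so $W=\sigma^2$.

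Each batch of $t$ items goes to three new annotators. The asymptotic variance of $\sqrt N\hDa$ is $(t+1)\sigma^2/2$ for batches formed at random, and $t\sigma^2$ for batches formed by type.

\subsection{Results}

\begin{table}[h]\centering
\caption{Limiting false-pass probabilities at nominal level $\alpha=0.05$.}\label{tab}
\begin{tabular}{llccccc}
\toprule
Test & Batches & $t=1$ & $t=2$ & $t=5$ & $t=10$ & $t=50$\\
\midrule
\altra{} & random & 0.031 & 0.064 & 0.140 & 0.213 & 0.356\\
\altra{} & by type & 0.031 & 0.093 & 0.202 & 0.277 & 0.396\\
\lt{} & random & 0.050 & 0.029 & 0.017 & 0.013 & 0.011\\
\lt{} & by type & 0.050 & 0.050 & 0.050 & 0.050 & 0.050\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Two items per annotator can break the bootstrap.} In Table~\ref{tab}, the \altra{} exceeds its level at $t=2$, even with random batches. The \lt{} keeps its level at every load.

\textbf{Under independence, the bootstrap loses power.} Take $t=1$ and $M=10$ in the same population. Then $\tau^2$ is unchanged, while $\sigma^2\approx0.0432$. For power $0.8$ against nearby alternatives, the \altra{} needs $\bigl((z\tau/\sigma+z')/(z+z')\bigr)^2\approx4.1$ times as many items as the \lt{}, where $z'=\Phi^{-1}(0.8)$.

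\section{Conclusion}

A replacement decision without annotator identities is possible exactly when the load is $o(N)$, and its difficulty is measured by $\sigma^2+(t-1)W$. The \lt{} attains this benchmark from the labels and the number $t$. Datasets that omit identities should therefore report the largest load.

Our guarantees are asymptotic, and they require that the assignment is independent of the traits of the annotators. The lower bounds concern tests that read the labels only, and their construction batches items by content. If the assignment is known to ignore content, our test remains valid, but a smaller constant may be attainable. We leave that constant open.

\appendix
\section{Theoretical Guarantees}
\label{app}

We first show that the problem is nondegenerate whenever humans sometimes disagree. We then control the dependence between items, prove the guarantees of the test, and finish with the lower bounds. Throughout, $r=\sqrt{t/N}$, and $\mathcal G$ is the $\sigma$-field generated by the items and the assignment. We write $m(X_i)$ and $v(X_i)$ for the values at the type of item $i$.

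\subsection{Population Quantities}

Let $d(Z)$ be the mean of $\delta$ over the pairs of human labels in $Z$, and put $D_*=\E[d(Z)/M]$. Then $D_*>0$ if and only if $R_h<1$. By the law of total variance,
\[
\E m=0,\qquad \sigma^2=\Var m+\E v,\qquad \E v\le W(P)\le\sigma^2 .
\]

\begin{lemma}[Nondegeneracy]\label{lem:nondeg}
Every population satisfies $D_{e,h}\ge(D_*/L)^2$ and $\E v\ge D_*^2/\bigl(L(k-1)^4\bigr)$.
\end{lemma}

\begin{proof}
We have $\E[\theta(a)\theta(b)]\le\min(P_h(a),P_h(b))$. By Cauchy--Schwarz and $\delta^2\le\delta$,
\[
D_*\le D_{o,h}\le\sum_{a,b}\sqrt{P_h(a)P_h(b)}\,\delta(a,b)\le L\sqrt{D_{e,h}} .
\]

The kernel $\kappa_f(a,b)$ is $\beta_0\delta(a,b)$ plus a function of $(f,a)$ plus a function of $(f,b)$. Since $P_m\ge(1-1/k)P_h$, we have $D_{e,m}\ge(1-1/k)^2D_{e,h}$. Thus
\[
\beta_0=\frac{1+\gamma}{D_{e,h}}-\frac{1-2/k}{D_{e,m}}\ge\frac1{D_{e,h}}\Bigl(1-\frac{k(k-2)}{(k-1)^2}\Bigr)\ge\frac1{(k-1)^2}.
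\]
Fix a type and let $Y,Y'$ be independent with law $\theta$. Put $d_\theta=\E\delta(Y,Y')$ and
\[
\delta^\circ(a,b)=\delta(a,b)-\E\delta(a,Y)-\E\delta(Y,b)+d_\theta .
\]
The second-order part of the Hoeffding decomposition of $\bar\ell$ gives $v\ge\binom M2^{-1}\beta_0^2\,\E\delta^\circ(Y,Y')^2$. As $\delta(a,a)=0$, we have $\sum_a\theta(a)\delta^\circ(a,a)=-d_\theta$. Therefore
\[
d_\theta^2\le L\sum_a\theta(a)^2\delta^\circ(a,a)^2\le L\,\E\delta^\circ(Y,Y')^2 .
\]
Hence $v\ge\beta_0^2(d_\theta/M)^2/L$. Jensen's inequality and $\E[d_\theta/M]=D_*$ finish the proof.
\end{proof}

In the next two subsections, the population may change with $N$, subject to $D_*\ge d_0>0$, and $P_N$ is its cluster law. By Lemma~\ref{lem:nondeg}, $\kappa$ and the first two derivatives of $G$ near $\bar s$ are uniformly bounded. Constants $C$ depend only on $d_0,L,k,\gamma$. No upper bound on $M$ is assumed.

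\subsection{Load Scaling}

The next lemma is an instance of the variance drop lemma of \citet{mb}. We include its short proof.

\begin{lemma}[Variance contributed by shared annotators]\label{lem:var}
For every bounded function $\psi$ and every assignment with load at most $t$,
\[
\Var\Bigl(\sum_i\psi(Z_i)\Bigm|\mathcal G\Bigr)\le t\sum_i\Var\bigl(\psi(Z_i)\mid X_i\bigr),
\qquad
\Var\Bigl(\frac1N\sum_i\psi(Z_i)\Bigr)\le r^2\|\psi\|_\infty^2 .
\]
\end{lemma}

\begin{proof}
Given $\mathcal G$, the variables $(A_j,(\xi_{ij})_i)$ are independent across annotators $j$. The Hoeffding decomposition in these variables writes $\psi(Z_i)-\E[\psi(Z_i)\mid\mathcal G]$ as $\sum_{\emptyset\ne I\subseteq J_i}\psi_{i,I}$. Terms with different $I$ are orthogonal, also across items. Each nonempty $I$ is contained in at most $t$ of the sets $J_i$, so $(\sum_i\psi_{i,I})^2\le t\sum_i\psi_{i,I}^2$. Taking expectations and summing over $I$ proves the first bound. The conditional means $\E[\psi(Z_i)\mid\mathcal G]$ depend only on $X_i$ and are i.i.d. The second bound now follows from the law of total variance.
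\end{proof}

\begin{lemma}[Estimating the variance]\label{lem:W}
The supremum in \eqref{eq:W} is attained. If $t=o(N)$, then
\[
\hat\sigma^2=\sigma^2(P_N)+o_p(1),\qquad \widehat W\ge W(P_N)-o_p(1),\qquad \widehat W=O_p(1).
\]
If also $P_N$ converges in total variation to the cluster law $P$ of a population, then $\widehat W\le W(P)+o_p(1)$.
\end{lemma}

\begin{proof}
Disjoint pairs of labels are independent under $P_x$. For $M\ge4$, the mean of $w$ under $P_x$ is therefore $v(x)$. So the types with $M\ge4$ contribute the same amount for every feasible $\mu$, and
\begin{equation}\label{eq:split}
W(P)=\E\bigl[w(Z)\mathbf 1\{M\ge4\}\bigr]+\max\Bigl\{\int v\,d\nu:\ p_\nu=p\Bigr\}.
\end{equation}
The maximum exists because the types with $M=3$ form a compact set on which $v$ and $P_x$ are continuous.

Lemma~\ref{lem:var} shows that $\hat s-\bar s$, $\hat\kappa-\kappa$, and $\hat p-p$ are $O_p(r)$. The functions $\bar\ell^2$, $w$, and $v$ are quadratic forms in the finitely many entries of $\kappa$, with uniformly bounded coefficients. Applying Lemma~\ref{lem:var} to the coefficients of $\bar\ell^2$ and $w$ proves the claim on $\hat\sigma^2$. It also shows that the first terms of \eqref{eq:What} and \eqref{eq:split} differ by $o_p(1)$. Moreover, $\sup|\hat v-v|=o_p(1)$.

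Insert the maximizer of \eqref{eq:split} for $P_N$ into \eqref{eq:What}. Its penalty is $K\,O_p(r)=O_p(\sqrt r)$, which proves the lower bound on $\widehat W$. Since $\widehat W\le3\max\hat\kappa^2$, we also get $\widehat W=O_p(1)$.

Finally, let $P_N\to P$, and let $p,v,w$ refer to $P$. The first term of \eqref{eq:What} converges to that of \eqref{eq:split}. Any $\nu$ with a nonnegative objective in \eqref{eq:What} satisfies
\[
\|p_\nu-p\|_1\le\max\hat\kappa^2/K+\|\hat p-p\|_1=o_p(1).
\]
By weak compactness, $\max\{\int v\,d\nu:\|p_\nu-p\|_1\le\eta\}$ decreases to the maximum in \eqref{eq:split} as $\eta\downarrow0$. This proves the upper bound.
\end{proof}

We split the linear term of the estimator into a between-item part and a within-item part:
\[
S_B=\frac1{\sqrt{Nt}}\sum_im(X_i),\qquad
S_W=\frac1{\sqrt{Nt}}\sum_i\bigl(\bar\ell(Z_i)-m(X_i)\bigr),\qquad
\Gamma=\Var(S_W\mid\mathcal G).
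\]

\begin{lemma}[Conditional normality]\label{lem:clt}
For every assignment with load at most $t$ and every real $y$,
\[
\bigl|\E[e^{\mathrm iyS_W}\mid\mathcal G]-e^{-y^2\Gamma/2}\bigr|\le C|y|^3r .
\]
For a queue design with $Q\le N$ queues and nonrandom slots and order, there is a constant $\Gamma_0$ such that $\E|\Gamma-\Gamma_0|\le C\sqrt{Q/N}$.
\end{lemma}

\begin{proof}
We use the Stein--Tikhomirov method \citep{tikh}, conditionally on $\mathcal G$. Write $S_W=\sum_e\zeta_e$, with one centered term for each item $i$ and each pair of annotators in $J_i$. Give this term the weight $\binom{M_i}2^{-1}$. Then $\|\zeta_e\|_\infty$ is at most $C/\sqrt{Nt}$ times its weight. The weights sum to $N$, and the terms that involve annotator $j$ have total weight $\sum_{i:j\in J_i}2/M_i\le t$. Write $e\sim e'$ when the two terms share an annotator, including $e=e'$. We obtain
\begin{equation}\label{eq:deg}
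\sum_e\|\zeta_e\|_\infty\le C/r,\qquad \max_e\sum_{e'\sim e}\|\zeta_{e'}\|_\infty\le Cr .
\end{equation}

Let $\phi(y)=\E e^{\mathrm iyS_W}$ and $T_e=\sum_{e'\sim e}\zeta_{e'}$. The term $\zeta_e$ is centered and independent of $S_W-T_e$, so
\[
\phi'(y)=\mathrm i\sum_e\E\bigl[\zeta_ee^{\mathrm iyS_W}(1-e^{-\mathrm iyT_e})\bigr]
=-y\sum_e\sum_{e'\sim e}\E\bigl[\zeta_e\zeta_{e'}e^{\mathrm iyS_W}\bigr]+O(y^2r).
\]
Removing the terms adjacent to $e$ or $e'$ changes $S_W$ by $O(r)$ and makes it independent of $\zeta_e\zeta_{e'}$. Hence
\[
\E\bigl[\zeta_e\zeta_{e'}e^{\mathrm iyS_W}\bigr]=\E[\zeta_e\zeta_{e'}]\,\phi(y)+O\bigl(|y|r\|\zeta_e\|_\infty\|\zeta_{e'}\|_\infty\bigr).
\]
Summing with \eqref{eq:deg} gives $\phi'(y)=-y\Gamma\phi(y)+O(y^2r)$. Multiplying by $e^{y^2\Gamma/2}$ and integrating from zero proves the first claim.

For the second claim, fill all slots of each queue $q$ with independent items, drawn from the conditional law of an item in that queue. Independently, draw the multinomial queue lengths $N_q$. The design then uses the set $I$ of the first $N_q$ slots of each queue. Let $I_0$ consist of the first $\lfloor\E N_q\rfloor$ slots of each queue.

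For a finite set $I'$ of slots, let $\Psi(I')$ be the variance of the sum of $\bar\ell$ over $I'$, given the items. It is a double sum of covariances, each determined by the items in two slots. By the count of weights above, the covariances that involve a given slot have absolute sum at most $Ct$. Adding a slot, removing one, or changing its item therefore changes $\Psi$ by at most $Ct$. It follows that
\[
\E|\Psi(I)-\Psi(I_0)|\le Ct\sum_q\bigl(\sqrt{\E N_q}+1\bigr)\le Ct\sqrt{QN}.
\]
The Efron--Stein inequality gives $\Var\Psi(I_0)\le Ct^2N$. Since $\Gamma=\Psi(I)/(Nt)$, we may take $\Gamma_0=\E\Psi(I_0)/(Nt)$.
\end{proof}

\subsection{Consistency and Asymptotic Level $\alpha$}

\begin{theorem}[Consistency, level, and power]\label{thm:main}
Let $t=o(N)$. Consider any sequence of populations with $D_*\ge d_0>0$, and any sequence of assignments with load at most $t$.
\begin{enumerate}
\item[(a)] $\hat q-\Da(P_N)=O_p(\sqrt{t/N})$.
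\item[(b)] If the assignments are regular, then $\limsup\Pr\{\hat q>\Da(P_N)\}\le\alpha$. Without regularity, the same holds with $2\alpha$.
\item[(c)] Suppose that the assignments are regular and that $P_N$ converges in total variation to the cluster law $P$ of a population. If $\Da(P_N)\ge u\sqrt{V_t(P)/N}$ for a fixed $u>z$, then
\[
\liminf\Pr\{\hat q>0\}\ge\Phi(u-z).
\]
\end{enumerate}
Consequently, for every fixed population with $D_{e,h}>0$ and regular assignments, $\Pr\{\hat q>0\}$ tends to $0$ if $\Da<0$, tends to $1$ if $\Da>0$, and has upper limit at most $\alpha$ if $\Da=0$.
\end{theorem}

\begin{proof}
Put $S=S_B+S_W$. Taylor's theorem and Lemma~\ref{lem:var} give
\begin{equation}\label{eq:lin}
\hDa-\Da=r\,(S+o_p(1)),\qquad S=O_p(1).
\end{equation}
Lemma~\ref{lem:W} gives $\widehat V/t=O_p(1)$, and (a) follows.

For (b) and (c), we may assume that the slots and the order of a queue design are nonrandom. Indeed, we can fix for each $N$ a value of them at which the error probability is at least its average. It suffices to consider subsequences along which
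\[
1/t\to\rho,\qquad \Var m\to b,\qquad \E v\to\bar v,\qquad (S_B,\Gamma)\Rightarrow(B,\Gamma_\infty).
\]
Lemma~\ref{lem:nondeg} gives $\bar v>0$. The central limit theorem gives $B\sim\mathcal N(0,\rho b)$. Lemma~\ref{lem:var} gives $\Gamma\le N^{-1}\sum_iv(X_i)$, so $\Gamma_\infty\le\bar v$ almost surely. Since $S_B$ is $\mathcal G$-measurable, Lemma~\ref{lem:clt} yields
\[
S\Rightarrow S_\infty=B+\sqrt{\Gamma_\infty}\,\Xi,
\]
where $\Xi$ is standard normal and independent of $(B,\Gamma_\infty)$. Put $V_\infty=\rho b+\bar v$.

If $t\to\infty$, then $B=0$. For queue designs with $Q=o(N)$, Lemma~\ref{lem:clt} shows that $\Gamma_\infty$ is constant. In both cases $S_\infty$ is a mixture of centered normal laws with variances at most $V_\infty$. For $y>0$, therefore,
\begin{equation}\label{eq:tail}
\Pr\{S_\infty\ge y\}=\Pr\{S_\infty\le-y\}\le\Phi\bigl(-y/\sqrt{V_\infty}\bigr).
\end{equation}
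Without regularity, we still have
\[
\Pr\{S_\infty\ge y\mid B,\Gamma_\infty\}\le2\Phi\bigl((B-y)/\sqrt{\bar v}\bigr).
\]
For $B<y$ this follows from $\Gamma_\infty\le\bar v$, and for $B\ge y$ the right side is at least one. Its expectation is $2\Phi(-y/\sqrt{V_\infty})$.

By Lemma~\ref{lem:W} and $W(P_N)\ge\E v$,
\[
\widehat V/t\ge\rho(b+\bar v)+(1-\rho)\bar v-o_p(1)=V_\infty-o_p(1).
\]
So $\hat q>\Da$ implies $S\ge z\sqrt{V_\infty}-o_p(1)$. The two tail bounds and the portmanteau theorem prove (b).

In (c), put $V_*=\lim V_t(P)/t$. Lemma~\ref{lem:W} gives $\widehat V/t\le V_*+o_p(1)$, and in particular $V_\infty\le V_*$. By \eqref{eq:lin}, $\hat q\le0$ implies $S\le-(u-z)\sqrt{V_*}+o_p(1)$. By \eqref{eq:tail}, the upper limit of its probability is at most $\Phi(z-u)$.

The last assertion follows from (a) and (b) when $D_*>0$. When $D_*=0$, both $D_{o,h}$ and its estimate vanish. Then $\Da\le0$, and the LLM never passes.
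\end{proof}

Since the populations and assignments may change with $N$, part (b) is a uniform statement. The theorem of \citet{omar} also permits i.i.d.\ clusters whose law is not a mixture of the $P_x$, provided that $\sigma>0$. Our test with $t=1$ covers these laws as well: their central limit theorem for $\hDa$ and the consistency of $\hat\sigma$ give $\hat q\to_p\Da$ and $\Pr\{\hat q>\Da\}\to\alpha$.

The bounds in Theorem~\ref{thm:main} are attained by the following \emph{block design}. Let $\mu$ be a law on finitely many types, and let the items be the types themselves. Fix an order of the labels, and let $g(x,a,\xi)$ be the $a$-quantile of $\theta$. Use one queue per type, cut each queue into blocks of $t$ slots, and give each block its own panel of annotators. All items in a block of type $x$ then have the same cluster. This cluster has law $P_x$, independently across blocks.

Let $q^*_\alpha$ be the bootstrap quantile of the \altra{}, with the number of replicates tending to infinity. As in \citet{omar}, $\tau^2\ge\sigma^2$ is the variance of the influence function of $\Da$ at one randomly drawn pair of human-only and mixed panels.

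\begin{corollary}[Exact worst-case levels]\label{cor:boot}
Let $P$ be a cluster law with bounded $M$, $D_*>0$, and $\Da=0$. Fix $t$. Over all populations with cluster law $P$ and all regular assignments, the largest upper limit of the false-pass probability is
\[
\alpha\ \text{ for the \lt{}},\qquad \Phi\bigl(-z\tau/\sqrt{V_t}\bigr)\ \text{ for the \altra{}}.
\]
Moreover, $\hat q-q^*_\alpha=z(\tau-\sqrt{V_t})/\sqrt N+o_p(N^{-1/2})$. If instead $t\to\infty$ with $t=o(N)$, there is a block design in which the two probabilities tend to $\alpha$ and $1/2$.
\end{corollary}

\begin{proof}
Given the data, a bootstrap replicate is, up to $O_p(1/N)$, a smooth function of the frequencies of $N$ i.i.d.\ paired panels. These panels take finitely many values. Their conditional probabilities are averages of bounded functions of the clusters, so they converge to the population probabilities by Lemma~\ref{lem:var}. At the conditional probabilities, the smooth function equals $\hDa$. The conditional central limit theorem and the delta method thus give, as in \citet{omar},
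\[
q^*_\alpha=\hDa-z\tau/\sqrt N+o_p(N^{-1/2}).
\]
Lemma~\ref{lem:W} gives $\widehat V/V_t\to_p1$, which proves the formula for $\hat q-q^*_\alpha$.

By \eqref{eq:lin}, the \altra{} passes when $S>z\tau/\sqrt t+o_p(1)$. The upper bounds now follow from \eqref{eq:tail} and $V_\infty\le V_t/t$. By Carath\'eodory's theorem, some maximizer $\mu^*$ in \eqref{eq:W} has finite support. Its block design has $\Gamma=N^{-1}\sum_iv(X_i)+O(t/N)\to_pW$. Hence $S/\sqrt{V_t/t}\Rightarrow\mathcal N(0,1)$, which gives all the stated limits.
\end{proof}

At such a law, the \altra{} is thus valid exactly when $t\le1+(\tau^2-\sigma^2)/W$. Whenever it is valid, our confidence bound is at least as high to first order.

Regularity cannot be dropped from the level-$\alpha$ claim. Suppose that $t\ge2$ is fixed and $\Var_{\mu^*}m>0$. Use the block design when $S_B<z\sqrt{V_t/t}$, and distinct annotators for all items otherwise. On the second event, $\Gamma$ falls from $W$ to $W/t$, which strictly raises the limiting conditional probability of passing. The limiting level then exceeds $\alpha$.

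\subsection{Optimality}

A sequence of possibly randomized tests $\varphi_N(Z_1,\dots,Z_N)$ is \emph{valid at load $t$} if $\limsup\E\varphi_N\le\alpha$ for every fixed population with $\Da\le0$ and every sequence of queue designs with load at most $t$ and boundedly many queues. This asks for less than Theorem~\ref{thm:main} provides.

Fix a finite set of possible values of $M$, so that there are finitely many possible clusters. Let $\mathcal C$ be the convex hull of the laws $P_x$. It is the set of all cluster laws. We call $P$ \emph{interior} if it is interior to $\mathcal C$ relative to the probability simplex. A \emph{stratum} $c$ is a value of $(F,M)$.

Within a stratum, the coordinates of $P_x$ are multiples of distinct monomials of degree $M$ in $\theta$. Hence finitely many types with strictly positive $\theta$ have laws that span the whole space, and the interior is nonempty. A law is interior, for example, if every stratum has positive probability and $\theta$ has a density in it. Otherwise a supporting hyperplane would give a nonzero polynomial in $\theta$ that vanishes almost surely.

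Interior laws with $\Da=0$ exist. Take labels with $\delta(a,b)>0$, let $F$ be uniform on $\{a,b\}$, and let each human give the other of these two labels with a fixed probability. Then $\Da>0$ when this probability is $1/4$, and $\Da<0$ when it is $1$. Move both laws slightly into the interior and join them by a segment.

\begin{theorem}[Optimal constant and optimal range]\label{thm:lower}
Let $P$ be interior with $\Da(P)=0$, let $\varphi_N$ be valid at load $t$, and let $u,\epsilon>0$.
\begin{enumerate}
\item[(a)] If $t=o(N)$, there are populations with $P_N\to P$ and $\Da(P_N)\ge u\sqrt{V_t(P)/N}$ for all large $N$, and queue designs with load at most $t$ and boundedly many queues, such that
\[
\limsup\E\varphi_N\le\Phi(u-z)+\epsilon .
\]
\item[(b)] If $t=o(N)$ and $t\to\infty$, there are populations with the same two properties such that, when no annotator labels two items,
\[
\limsup\E\varphi_N\le\alpha/\Phi(-u)+\epsilon .
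\]
\item[(c)] If $t$ is not $o(N)$, there is a fixed population with $\Da>0$ such that $\E\varphi_N\not\to1$, even when no annotator labels two items.
\end{enumerate}
\end{theorem}

Part (a) matches Theorem~\ref{thm:main}(c). In part (b), $\alpha/\Phi(-u)<1$ for $u<z$. So a valid test cannot recover the rate $N^{-1/2}$ by learning from the labels that the true load is small.

A central limit theorem is not enough to prove these bounds. In the block design, the counts of the clusters are nearly all multiples of $t$, and a test could detect this. We remove that information with a \emph{split-block design}. In each of the first $n_1=\lceil1/r\rceil$ blocks of every queue, draw an independent cut point $\chi$ uniformly from $\{0,\dots,t-1\}$. Give the first $\chi$ slots one panel, and the other $t-\chi$ slots a second panel. Let the items enter in uniformly random order. The proof below extracts a smooth independent summand from the counts, a device familiar from local limit theorems \citep{dm}.

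We use the following coordinates. In each stratum $c$, omit one reference cluster $\omega_c$, and index vectors by the other $d_c$ clusters. Let $\pi_c$ be the probability of the stratum, $P^c$ the conditional cluster law, $N_c$ the number of its items, and $\mathbf C_c$ the vector of its cluster counts. With $\mathbf 1_Z$ the indicator vector of a cluster, define under the type law $\mu$
\[
\Sigma_c^W=\E\bigl[\Cov(\mathbf 1_Z\mid x)\bigm|c\bigr],\qquad
\Sigma_c^B=\Cov(P_x\mid c).
\]
Let $\mathbf U_c$ be independent and uniform on $[0,1)^{d_c}$. The counts can be recovered from $\mathbf C_c+\mathbf U_c$ by rounding down.

\begin{lemma}[Normality in total variation]\label{lem:tv}
Fix finitely many types, including one with strictly positive $\theta$ in each stratum. Let $\mu_N\to\mu$ be laws on these types, with all weights of $\mu$ positive. Suppose that $t=o(N)$ and $1/t\to\rho$, and put $\Sigma_c=\Sigma_c^W+\rho\Sigma_c^B$. In the split-block design for $\mu_N$, condition on stratum sizes with $N_c/N\to\pi_c$. Then the vectors
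\[
(\mathbf C_c+\mathbf U_c-N_cP_N^c)/\sqrt{Nt}
\]
are independent, and each converges in total variation to the nondegenerate law $\mathcal N(0,\pi_c\Sigma_c)$.
\end{lemma}

\begin{proof}
Given their sizes, different strata have independent types and disjoint annotators. This gives independence. The type with positive $\theta$ makes $\Sigma_c^W$ positive definite. Now fix $c$.

We first prove weak convergence. Let $N_x$ be the number of items of type $x$ in the stratum. By the central limit theorem,
\[
\Bigl(\sum_xN_xP_x-N_cP_N^c\Bigr)\Big/\sqrt{Nt}\Rightarrow\mathcal N(0,\rho\pi_c\Sigma_c^B).
\]
Given the $N_x$, the vector $(\mathbf C_c-\sum_xN_xP_x)/\sqrt{Nt}$ is a sum of independent centered contributions of blocks. The split and incomplete blocks have total variance $O(n_1r^2)=o(1)$. Queue $x$ has $(\mu(x)+o_p(1))/r^2$ other blocks, and each contributes $r(\mathbf 1_Z-P_x)$. The conditional limit is therefore $\mathcal N(0,\pi_c\Sigma_c^W)$. Adding the two parts gives the weak limit $\mathcal N(0,\pi_c\Sigma_c)$.

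Next let $x_0$ be the type with positive $\theta$, and put $n_2=\lfloor\mu(x_0)/(2r^2)\rfloor$. With probability tending to one, its first $n_1+n_2$ blocks are full. We may count them as full at a cost of $o(1)$ in total variation. The $n_2$ unsplit blocks among them contribute $t\mathbf D$, where $\mathbf D$ is multinomial with $n_2$ trials and law $P_{x_0}$.

The two panels of a split block determine two independent clusters with law $P_{x_0}$, independently of the cut point. Since $n_1\to\infty$, with probability tending to one each pair $(\omega,\omega_c)$ with $\omega\ne\omega_c$ occurs in some split block. Select the first such block for each $\omega$. It adds its cut point to coordinate $\omega$ and nothing to the other coordinates. The selection does not use the cut points. The vector $\boldsymbol\chi$ of selected cut points is therefore uniform on $\{0,\dots,t-1\}^{d_c}$, given everything else.

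After a change on an event of vanishing probability, we thus have $\mathbf C_c=t\mathbf D+\boldsymbol\chi+\mathbf R$, with three independent summands. The sum $\boldsymbol\chi+\mathbf U_c$ is exactly uniform on $[0,t)^{d_c}$. Hence
\[
\mathbf C_c+\mathbf U_c=t(\mathbf D+\mathbf U')+\mathbf R,
\]
where $\mathbf U'$ is uniform on the unit cube and $\mathbf D,\mathbf U',\mathbf R$ are independent.

The vector in the lemma is now the sum of $r(\mathbf D+\mathbf U'-n_2P_{x_0})$ and an independent remainder. By Stirling's formula for multinomial probabilities, the density of the first summand converges pointwise to a nondegenerate normal density. By Scheff\'e's lemma, the convergence holds in total variation. Dividing characteristic functions shows that the remainder converges weakly. Replace the first summand by its normal limit. The density of the sum is then the expectation of a bounded continuous function of the remainder, so it converges pointwise to the density of the weak limit. Scheff\'e's lemma completes the proof.
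\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The null population.}
Fix $0<\eta<1$. Let $\mu^*$ be a finitely supported maximizer in \eqref{eq:W}. Let $\mu_1$ be uniform on a finite spanning family of types with positive $\theta$. Since $P$ is interior, it is the cluster law of a finitely supported mixture $\mu_2$ that includes $\mu_1$ with a small positive weight. Put $\mu=(1-\eta)\mu^*+\eta\mu_2$. Its cluster law is $P$, and
\begin{equation}\label{eq:near}
\E_\mu v\ge(1-\eta)W(P)>0 .
\end{equation}
By the spanning property, every law near $P$ is obtained by a small change of the weights of $\mu$. The \emph{null law} will be the law of the data in the split-block design for $\mu$. Under it, $\limsup\E\varphi_N\le\alpha$.

All data laws used below are exchangeable. Averaging $\varphi_N$ over permutations, we may treat it as a function of the counts, and hence of the $N_c$ and
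\[
\mathbf T_c=(\mathbf C_c+\mathbf U_c-N_cP^c)/\sqrt{Nt}.
\]
Put $b_c=\E[\bar\ell\mid c]$ and $\boldsymbol\ell_c=(\bar\ell(\omega)-\bar\ell(\omega_c))_{\omega\ne\omega_c}$. Then $\sum_c\pi_cb_c=0$, and
\begin{equation}\label{eq:parts}
\sum_c\pi_c\boldsymbol\ell_c^\top\Sigma_c^W\boldsymbol\ell_c=\E_\mu v,\qquad
\sum_c\pi_c\bigl(b_c^2+\boldsymbol\ell_c^\top\Sigma_c^B\boldsymbol\ell_c\bigr)=\Var_\mu m .
\end{equation}

\emph{Part (a).}
Let $\bar V_N=\E_\mu v+\Var_\mu m/t$. By \eqref{eq:near}, $\bar V_N\ge(1-\eta)V_t/t$. Set $\lambda_N=(u+\eta)\sqrt{V_t/t}\,/\,\bar V_N$, which is bounded. Define $P_N$ by
\[
\pi_{N,c}=\pi_c\bigl(1+r\lambda_Nb_c/t\bigr),\qquad
P_N^c=P^c+r\lambda_N\bigl(\Sigma_c^W+\Sigma_c^B/t\bigr)\boldsymbol\ell_c .
\]
For large $N$, this is the cluster law of some $\mu_N\to\mu$ on the same types. We use the split-block design for $\mu_N$. Taylor's theorem and \eqref{eq:parts} give
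\[
\Da(P_N)=r\lambda_N\bar V_N+O(r^2)=(u+\eta)\sqrt{V_t/N}+O(r^2),
\]
which exceeds $u\sqrt{V_t/N}$ for large $N$.

Pass to a subsequence with $1/t\to\rho$ and $\lambda_N\to\lambda$. By Lemma~\ref{lem:tv}, at a cost of $o(1)$ in total variation, we may replace the $\mathbf T_c$ by independent normal vectors that are independent of the stratum sizes. Their covariances are $\pi_c\Sigma_c$. Their means are zero under the null law and $\lambda\pi_c\Sigma_c\boldsymbol\ell_c$ under the alternative.

Under the null law, the normal vectors have log-likelihood ratio with law $\mathcal N(-I_1/2,I_1)$, where $I_1=\lambda^2\sum_c\pi_c\boldsymbol\ell_c^\top\Sigma_c\boldsymbol\ell_c$. The stratum sizes have log-likelihood ratio $\sum_cN_c\log(1+r\lambda_Nb_c/t)$. It converges to $\mathcal N(-I_2/2,I_2)$, where $I_2=\rho\lambda^2\sum_c\pi_cb_c^2$. By \eqref{eq:parts},
\[
I_1+I_2=\lim\lambda_N^2\bar V_N\le(u+\eta)^2/(1-\eta).
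\]
If a log-likelihood ratio converges under the null to $\mathcal N(-I/2,I)$, every test of asymptotic level $\alpha$ has limiting power at most $\Phi(\sqrt I-z)$. This is the Neyman--Pearson lemma combined with Le Cam's third lemma \citep[Chapters 6 and 15]{vdv}. Taking $\eta$ small proves (a).

\emph{Part (b).}
Now $\rho=0$. We show that the null law is close to a mixture of i.i.d.\ laws. Draw independent vectors $\mathbf g_c\sim\mathcal N(0,\Sigma_c^W/\pi_c)$, with densities $\phi_c$. Let $P_{\mathbf g}$ have stratum probabilities $\pi_c$ and conditional laws $P^c+r\mathbf g_c$. Let $\Lambda_N$ be the mixture of the laws $P_{\mathbf g}^{\otimes N}$ over those $\mathbf g$ for which $P_{\mathbf g}$ is interior. Its total mass tends to one. Up to mass $o(1)$, we may instead mix over all $\mathbf g$ for which each $P^c+r\mathbf g_c$ lies in the simplex.

Given the stratum sizes, this last mixture is a product over strata. If $N_c=n$, the Dirichlet integral shows that a count vector $\mathbf n$ has mass
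\[
\frac{n!}{(n+d_c)!}\;r^{-d_c}\;\E\,\phi_c\bigl((\mathbf p-P^c)/r\bigr).
\]
Here $\mathbf p$ is Dirichlet, with parameters equal to one plus each of the $d_c+1$ counts. Take $\mathbf n=\lfloor nP^c+\mathbf y\sqrt{Nt}\rfloor$ for a fixed $\mathbf y$, with $n/N\to\pi_c$. Then $\mathbf p$ has mean $P^c+r(\mathbf y/\pi_c+o(1))$. Its standard deviation is $O(N^{-1/2})$, which is $o(r)$ because $t\to\infty$.

Multiplying the mass by $(Nt)^{d_c/2}=(Nr)^{d_c}$, we find that the density of $\mathbf T_c$ at $\mathbf y$ converges to $\pi_c^{-d_c}\phi_c(\mathbf y/\pi_c)$. This is the density of $\mathcal N(0,\pi_c\Sigma_c^W)$. The stratum sizes have the same law as under the null. By Scheff\'e's lemma and Lemma~\ref{lem:tv}, the total variation distance between $\Lambda_N$ and the null law tends to zero. Hence $\limsup\int\varphi_N\,d\Lambda_N\le\alpha$.

Uniformly on bounded sets of $\mathbf g$, we have $\Da(P_{\mathbf g})/r\to\sum_c\pi_c\boldsymbol\ell_c^\top\mathbf g_c$. By \eqref{eq:parts}, this limit has law $\mathcal N(0,\E_\mu v)$. Also $\sqrt{V_t/N}/r\to\sqrt W$. By \eqref{eq:near}, for a large constant $R$ and all large $N$, the event
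\[
\bigl\{\|\mathbf g\|\le R,\ \ \Da(P_{\mathbf g})\ge u\sqrt{V_t/N}\bigr\}
\]
has probability at least $\Phi(-u/\sqrt{1-\eta})-\eta$. Choose $P_N=P_{\mathbf g}$ for a point of this event at which the power is at most its average over the event. Taking $\eta$ small proves (b).

\emph{Part (c).}
Treat $r>0$ as a free parameter. Let $e(N,r)$ be the largest difference in the expectation of a test between the mixture with scale $r$ and the null law with block size $\lceil r^2N\rceil$. The proof of (b) shows that $e(N,r)\to0$ along every sequence with $r\to0$ and $r^2N\to\infty$. The rounding is harmless, since $\lceil r^2N\rceil/(r^2N)\to1$. It follows that
\[
\lim_{r\downarrow0}\limsup_{N\to\infty}e(N,r)=0 .
\]
Let $a(r)$ be the probability that $P_{\mathbf g}$ is interior and has $\Da>0$. It tends to $1/2$ as $r\downarrow0$. Since $\alpha<1/2$, we can fix $r$ with
\[
a(r)-\limsup_Ne(N,r)>\alpha,\qquad r^2<\limsup_N t/N .
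\]
The mixing law no longer depends on $N$. If the power tended to one at every fixed alternative, Fatou's lemma would give $\liminf\int\varphi_N\,d\Lambda_N\ge a(r)$. The false-pass probability under the null law would then have lower limit above $\alpha$. For infinitely many $N$, this null law has load at most $t$, which contradicts validity.
\end{proof}

\end{document}
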